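# Stability Implies Sparsity: Dimension-Free Causal Feature Selection in Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal feature selection looks for a few lagged variables that predict a target and whose association with it is causal. Existing guarantees either assume that such a small set exists or need a sample size exponential in the number $D$ of features. We prove that its existence follows from stability. Suppose that every structural equation is a contraction for the maximum norm, with no restriction on the number of parents or on their interactions. Then, for every accuracy $\delta$, some set of ancestors of the target, of size independent of $D$, has excess regression error and squared confounding bias summing to at most $\delta$. The worst-case size is $\exp\exp(\Theta(\log^2(1/\delta)))$. The necessary number of lags is determined up to an additive constant, and it grows as $\log(1/\delta)$ even for first-order Markov systems. With additive noise, the discarded transfer entropy is small, and a set with this guarantee can be learned from one trajectory of length $O(\log D)$. The conclusions fail when the Lipschitz constant reaches one.

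## 1 Introduction

A forecast for a river basin, a market or a patient uses a handful of variables taken from a very large interacting system. Reading the forecast causally requires two things of the omitted variables: they carry little further information about the target, and they do not confound the variables that were kept. Causal discovery usually secures both by assuming a sparse graph. Many systems, however, are dense.

Bonetti, Metelli and Restelli (2023) proposed an objective that makes sense without sparsity. They discard features while the lost *transfer entropy* (TE) stays within a budget, and they bound the resulting prediction error. Their analysis leaves three questions open.

1. **How many features must be kept?** Keeping all of them satisfies their error bound.
2. **Is the regression on the kept features causal?** Once weak causes are discarded, they become hidden confounders.
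3. **How much data, and how many lags, are needed?** Their finite-sample term decays no faster than $n^{-1/D}$, and the lags are left as hyperparameters.

**Contributions.** We answer these questions for all systems with contractive mechanisms. Sections 2 and 3 review earlier work and fix the model. Section 4 proves that a nearly sufficient and nearly unconfounded feature set always exists, with size independent of $D$. Section 5 learns such a set from $O(\log D)$ observations. Section 6 shows that the size, the number of lags and the contraction threshold cannot be improved. The dependence on the accuracy is severe in the worst case. It becomes quasi-polynomial under a common entrywise form of the contraction condition.

## 2 Related Works

**High-Dimensional Time Series.** Sample sizes logarithmic in $D$ are known for sparse linear models (Basu and Michailidis 2015) and sparse additive models (Zhou and Raskutti 2018; Yang et al. 2018). Conditional independence methods (Sun, Taylor and Bollt 2015; Runge et al. 2019) likewise aim at small parent sets. Without assumptions, losslessness of a selection is not even testable (Sutherland 2026). Contraction is a standard route to stationarity and weak dependence (Diaconis and Freedman 1999; Doukhan and Wintenberger 2008). Here it also replaces sparsity.

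**Junta Theorems.** A *junta* is a function of boundedly many coordinates. Friedgut (1998) showed that Boolean functions of bounded influence are close to juntas. The closest precursor of our work is Austin (2016), who proved the same for maximum-norm Lipschitz functions of *independent* continuous variables and asked about other natural measures; see also Bouyrie (2017). Koehler et al. (2023) obtain influence inequalities for bounded-degree Markov random fields satisfying a log-Sobolev inequality. Chandrasekaran and Klivans (2025) learn functions assumed to be juntas under such fields.

Our systems have unbounded degrees, and Austin's theorem is false for their stationary law at a single time (Theorem 5). It becomes true once lags are allowed. We know of no earlier junta theorem that also controls confounding.

**Reduced Causal Models.** Beckers, Eberhardt and Halpern (2019) formalize when a small causal model approximates a large one. We give a condition under which a small approximation for one target must exist, using a subset of the original variables.

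## 3 Preliminaries

**Time Series.** There are $D$ real features $X_1,\dots,X_D$ and a target $X_0=Y$. We write $X^t$ for all $D+1$ values at time $t$ and take the present to be $t=0$. A *site* $v=(j,\ell)$ stands for $X_v=X_j^{-\ell}$, and its lag is $|v|=\ell$. The current target is the site $o=(0,0)$. A *feature set* $S$ is a finite set of sites with lag at least one.

**Causal Model.** The data follow the structural causal model
$$X_j^t=f_j(X^{t-1},\dots,X^{t-p};\,U_j^t),\qquad 0\le j\le D,$$
with independent noises $U_j^t$ uniform on $[0,1]$. Other noises are treated in Theorem 2. For $0<\rho<1$, the system is *$\rho$-stable* if every mechanism satisfies
$$|f_j(x;u)-f_j(\tilde x;\tilde u)|\le \max_{1\le\ell\le p}\rho^{\ell}\|x^{-\ell}-\tilde x^{-\ell}\|_\infty+|u-\tilde u|. \tag{1}$$
We put $b=1/(1-\rho)$. No constant below depends on $D$ or $p$.

A mechanism that is $r$-Lipschitz in the past for the maximum norm, with $r<1$, meets the first part of (1) with $\rho=r^{1/p}$. The second part allows, after rescaling, any additive noise whose density is bounded below on its supporting interval, as well as non-additive noise. Examples include dense linear or recurrent networks with absolute row sums below one, and damped compositions of averages, medians, maxima and minima.

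For each noise array $u$, the equations define a contraction on bounded arrays. They therefore have a unique bounded solution $X(u)$, and $X=X(U)$ is stationary. There is also a unique bounded solution under the intervention $\mathrm{do}(X_S=z)$, which replaces the equations at $S$ by constants. Let $H_S(z,u)$ be the resulting target. It does not depend on $u_S$, and uniqueness gives
$$H_S(X_S(u),u)=X_o(u). \tag{2}$$

**Predictive and Causal Loss.** Let $m=\mathbb E[X_o\mid\text{past}]$ be the best forecast from all variables. Let
$$\mu_S(z)=\mathbb E[X_o\mid \mathrm{do}(X_S=z)]=\mathbb E\,H_S(z,U)$$
be the interventional response. Define
$$\mathcal R(S)=\mathbb E\big(m-\mathbb E[X_o\mid X_S]\big)^2,\qquad \mathcal C(S)=\mathbb E\big(m-\mu_S(X_S)\big)^2 .$$
Here $\mathcal R$ is the excess regression error studied by Bonetti et al. By orthogonality,
$$\mathcal C(S)=\mathcal R(S)+\mathbb E\big(\mathbb E[X_o\mid X_S]-\mu_S(X_S)\big)^2 .$$
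The last term is the squared confounding bias, averaged over the values that $X_S$ takes naturally. Thus $\mathcal C(S)\le\delta$ says that $S$ is both nearly sufficient and nearly unconfounded.

**Information Theory.** Following Schreiber (2000), the information lost by keeping $S$ is $\mathcal T(S)=I(X_o;\text{past}\mid X_S)$. Bonetti et al. keep whole features and the target's own past. If their conditioning set contains $S$, the chain rule bounds their discarded TE by $\mathcal T(S)$.

## 4 Stability for Causal Feature Selection

### 4.1 Regression, Confounding and Transfer Entropy Bounds

**Theorem 1.** *For $0<\rho<1$ and $0<\delta\le 1/2$, set*
$$L(\delta)=\left\lfloor\frac{\log(9b/\sqrt\delta)}{\log(1/\rho)}\right\rfloor,\qquad K(\delta)=\exp\exp\big(C_\rho\log^2(1/\delta)\big),$$
*where $C_\rho$ is a sufficiently large constant depending only on $\rho$. Every $\rho$-stable system has a set $S$ of at most $K(\delta)$ ancestors of the target, with lags at most $L(\delta)$, such that $\mathcal C(S)\le\delta$.*

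**Corollary 1.** *Suppose that the target has additive noise $\xi$ with finite differential entropy. Then this set satisfies $\mathcal T(S)\le\omega(\delta)$, where $\omega$ depends only on the law of $\xi$ and $\omega(\delta)\to0$ as $\delta\to0$. For noise uniform on an interval of length one, $\omega(\delta)\le2\sqrt\delta$.*

Proofs omitted from Sections 4 and 5 are in Appendix A.

### 4.2 Construction

Austin's theorem approximates the target by a function of a few *noises*. These are unobserved, and each is tied to its feature through another dense mechanism. We therefore look for a set that is nearly *closed*, meaning that all its members are almost determined by the noises inside the set. The first lemma shows that errors at distant lags are discounted.

**Lemma 1.** *In a $\rho$-stable system,*
$$|X_v(u)-X_v(\tilde u)|\le|u_v-\tilde u_v|+\sum_{\ell>|v|}\rho^{\ell-|v|}\|u^{-\ell}-\tilde u^{-\ell}\|_\infty, \tag{3}$$
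$$|H_S(z,u)-H_S(\tilde z,u)|\le\max_{v\in S}\rho^{|v|}|z_v-\tilde z_v|. \tag{4}$$

*Proof.* For the two bounded solutions $x,\tilde x$ being compared, put $e_\ell=\sup_{|w|\ge\ell}\rho^{|w|}|x_w-\tilde x_w|$. Then $e_\ell\to0$. At any site whose equation is intact, (1) gives
$$\rho^{|v|}|x_v-\tilde x_v|\le e_{|v|+1}+\rho^{|v|}|u_v-\tilde u_v|.$$
For (3), this yields $e_\ell\le e_{\ell+1}+\rho^\ell\|u^{-\ell}-\tilde u^{-\ell}\|_\infty$. For (4), it shows that $e_\ell$ is at most the larger of $e_{\ell+1}$ and the right side of (4). Iterating proves both claims. ∎

The second lemma turns closure into a causal guarantee. It compares coupled copies of the system, as in the twin networks of Balke and Pearl (1994).

**Lemma 2.** *Let $T=S\cup\{o\}$. For any measurable functions $G=(G_v)_{v\in T}$, put*
$$Z_G=\max_{v\in T}\rho^{|v|}\,|X_v-G_v(U_T)|.$$
*Then $\mathcal C(S)\le16\,\mathbb EZ_G^2$. Moreover, the functions $G^*_v=\mathbb E[X_v\mid U_T]$ satisfy $\mathbb EZ_{G^*}^2\le4\,\mathbb EZ_G^2$.*

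*Proof.* Let $\tilde U$ equal $U$ on $T$ and be an independent copy elsewhere. Set $\tilde X=X(\tilde U)$ and $W=\max_{v\in T}\rho^{|v|}|X_v-\tilde X_v|$. The two copies share $G_v(U_T)$, so $\|W\|_2\le2\|Z_G\|_2$.

Now run the system with noise $\tilde U$ while holding $S$ at its original values, and call the target $Y'=H_S(X_S,\tilde U)$. By (2) and (4), $|Y'-\tilde X_o|\le W$. Hence $|X_o-Y'|\le2W$.

Let $\mathcal F=\sigma(U_v:|v|\ge1)$. The vector $X_S$ is $\mathcal F$-measurable, and the coordinates of $\tilde U$ outside $S$ are independent of $\mathcal F$. Therefore $\mathbb E[Y'\mid\mathcal F]=\mu_S(X_S)$, while $\mathbb E[X_o\mid\mathcal F]=m$. Jensen's inequality gives
$$\mathcal C(S)\le\mathbb E(X_o-Y')^2\le4\,\mathbb EW^2. \tag{5}$$
Finally, $G_v^*=\mathbb E[\tilde X_v\mid U]$, so $Z_{G^*}\le\mathbb E[W\mid U]$. ∎

Since $Z_G$ is a maximum over many sites, we need juntas that fail with very small probability. The next lemma follows Austin's argument, but uses a smoothing kernel of bounded range. This makes the junta size polynomial in the inverse failure probability.

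**Lemma 3.** *Let $F:[0,1]^N\to\mathbb R$ be $b$-Lipschitz for the maximum norm. Let $0<a\le1/2$ and $0<\eta<1$. There are a set $J$ of coordinates on which $F$ depends, and a function $G$ with values in the range of $F$, such that*
$$|J|\le(\eta a^2)^{-1/a^3},\qquad \mathbb P\big(|F(U)-G(U_J)|>2ab\big)\le\eta .$$

*Proof of Theorem 1.* Put $\varepsilon=\sqrt\delta/9$, $a=\varepsilon/(2b)$ and $L=L(\delta)$, so that $b\rho^{L+1}\le\varepsilon$. For $|v|\le L$, let $F_v$ be $X_v$ computed with all noises at lags above $L$ set to zero. By (3),
$$\rho^{|v|}|X_v-F_v|\le\varepsilon .$$
Also by (3), $F_v$ is $b$-Lipschitz. It depends only on $U_v$ and on the noises of ancestors of $v$ with lags in $(|v|,L]$.

Start with $T_0=\{o\}$. For $\ell=0,\dots,L$, let $n_\ell=|T_\ell|$. For every $v\in T_\ell$ of lag $\ell$, apply Lemma 3 to $F_v$ with
$$\eta_\ell=\frac{a^2}{(L+1)n_\ell},$$
obtaining $J_v$ and $G_v$. Let $T_{\ell+1}$ be the union of $T_\ell$ and these sets $J_v$.

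Round $\ell$ adds only sites of lag greater than $\ell$. So every site of $T=T_{L+1}$ is processed exactly once, and every $G_v$ is a function of $U_T$. Set $S=T\setminus\{o\}$.

By a union bound, $|F_v-G_v|\le\varepsilon$ for all $v\in T$, except with probability $a^2$. Outside this exceptional event, $Z_G\le2\varepsilon$. In all cases $Z_G\le b$, because the range of $X_v$ has length at most $b$. Thus
$$\mathbb EZ_G^2\le4\varepsilon^2+a^2b^2\le5\delta/81, \tag{6}$$
and Lemma 2 gives $\mathcal C(S)\le\delta$.

For the size, let $h_\ell=\log\big((L+1)n_\ell/a^4\big)\ge1$. Since $n_{\ell+1}\le n_\ell(1+e^{h_\ell/a^3})$, we have $h_{\ell+1}\le2h_\ell/a^3$. Therefore $\log|T|\le h_0(2/a^3)^{L+1}$. Both $L$ and $\log(1/a)$ are $O_\rho(\log(1/\delta))$, which proves the bound. ∎

**Remark 1 (About the termination of the construction).** Every selected site creates new sites to explain. Their number affects only the failure probabilities. The tolerance $\varepsilon$ stays fixed because (4) involves a maximum over $S$, so the depth $L$ can be chosen before the size is known.

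The construction also handles unbounded noise, and it is far cheaper under an entrywise condition.

**Theorem 2.** *In each of the following models, some set $S$ of ancestors with lags $O(\log(1/\delta))$ satisfies $\mathcal C(S)\le\delta$.*

*(a) The noises have arbitrary laws of variance at most one, and*
$$|f_j(x;u)-f_j(\tilde x;\tilde u)|\le\sum_{i,\ell}\rho^\ell A_{ji\ell}\,|x_i^{-\ell}-\tilde x_i^{-\ell}|+|u-\tilde u|,$$
*with $A_{ji\ell}\ge0$ and $\sum_{i,\ell}A_{ji\ell}\le1$. Then $|S|\le\exp(O(\log^2(1/\delta)))$.*

*(b) The model is $X_j^t=g_j(X^{t-1})+U_j^t$ with standard Gaussian noise, where $|g_j|\le B$ and $g_j$ is $\rho$-Lipschitz for the maximum norm. Then $|S|\le\exp\exp(\delta^{-O(1)})$.*

*The constants depend only on $\rho$ and, in (b), on $B$. In (b), also $\mathcal T(S)\le\delta/2$.*

## 5 Estimation and Finite-Sample Analysis

Minimizing prediction error may select proxies, so it does not control $\mathcal C$. Closure, however, can be checked from data once the noises have been estimated. Algorithm 1 first applies Theorem 1 to every variable to estimate its noise, and then searches for a closed set.

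Assume that $|X_j^t|\le B$ for a known $B$. Set
$$\varepsilon=\sqrt\delta/74,\qquad K=K(\varepsilon^2),\qquad \gamma=\frac{\varepsilon}{b\sqrt{K+1}} .$$
For each number $k$ of arguments, let $\mathcal N_\lambda$ be a finite uniform $\gamma$-net within the maximum-norm $\lambda$-Lipschitz maps $[-2B,2B]^k\to[-B,B]$. Empirical averages run over all time shifts that fit in the trajectory.

**Algorithm 1: Causal Feature Selection by Closure**

*Input:* $X^1,\dots,X^n$ and $\delta,\rho,B$. *Output:* $\hat S$ and $\hat\mu$.

1. For each variable $j$, fit a one-step predictor $\hat m_j$ by least squares. Search over functions in $\mathcal N_1$ of at most $K(\gamma^2)$ sites with lags at most $L(\gamma^2)$. Let $\hat\xi_j^t$ be the residuals.
2. Minimize the empirical average of
$$\max_{v\in T}\rho^{2|v|}\big(X_v-G_v(\hat\xi_T)\big)^2,\qquad T=S\cup\{o\},$$
over sets $S$ of at most $K$ sites with lags at most $L(\varepsilon^2)$, and over $G_v\in\mathcal N_b$. Let $\hat S$ be a minimizing set.
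3. Fit $\hat\mu\in\mathcal N_1$ by least squares of the target on $X_{\hat S}$.

**Theorem 3.** *There is $C=C(\delta,\rho,B)$ such that the following holds for every $\rho$-stable system bounded by $B$. If $n\ge C\log(2D/\eta)$, then with probability at least $1-\eta$:*

*(a) The predictor $\hat m_0$ uses at most $C$ sites, and $\mathbb E(\hat m_0-m)^2\le\delta$.*

*(b) If all noises are additive, that is $f_j(x;u)=g_j(x)+\zeta_j(u)$ with unknown $g_j,\zeta_j$, then*
$$\mathcal C(\hat S)\le\delta,\qquad \mathbb E\big(\hat\mu(X_{\hat S})-m\big)^2\le\delta,\qquad \mathbb E\big(\hat\mu(X_{\hat S})-\mu_{\hat S}(X_{\hat S})\big)^2\le\delta .$$

*Expectations refer to an independent stationary copy of the system. The running time is $O(nD^C)$.*

**Remark 2 (About the selected set).** The set $\hat S$ may contain non-ancestors, on which $\mu_{\hat S}$ does not depend. Part (b) states that the fitted regression approximates the true interventional response, although neither the graph nor the mechanisms have been identified.

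## 6 Optimality of the Bounds

All examples in this section have additive noise, uniform on an interval of length one. Proofs are in Appendix B. We begin with the unusual size in Theorem 1.

**Theorem 4.** *For every $\rho\in(0,1)$ there is $c>0$ such that, for all small $\delta$:*

*(a) In some $\rho$-stable system, $\mathcal C(S)\le\delta$ forces $|S|\ge\exp\exp(c\log^2(1/\delta))$.*

*(b) In some $\rho$-stable system, $\mathcal R(S)\le\delta$ forces $|S|\ge\exp(c/\sqrt\delta)$.*

One lag of all features is sufficient in a first-order Markov system. A small feature set needs more.

**Theorem 5.** *Fix $\rho\in(0,1)$ and $L\ge1$. For arbitrarily large $D$ there is a $\rho$-stable system with $p=1$ in which every set of at most $D^{1/20}$ sites with lags at most $L$ has*
$$\mathcal R(S)\ge\rho^{2L+2}/200 .$$
*In these systems, a single site at lag $L+1$ has causal loss tending to zero as $D\to\infty$.*

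**Remark 3 (About the choice of the lag).** By Theorems 1 and 5, the worst-case lag needed for dimension-free selection is
$$\frac{\log(1/\delta)}{2\log(1/\rho)}+O_\rho(1).$$
Theorem 5 also shows that selection cannot be restricted to direct causes. No small set of parents is adequate there, while one remote ancestor is.

Finally, strict contraction is the exact threshold.

**Theorem 6.** *Let $\rho\ge1$ and let $D$ be large. Put $k=\lfloor cD^{1/3}\rfloor$ if $\rho=1$, and $k=\lfloor cD/\log^2D\rfloor$ if $\rho>1$, for a suitable $c=c(\rho)>0$. There is a family of stationary systems satisfying (1), with $p=1$ and a bounded target, such that:*

*(a) In one of them, every set with $|S|<k$, at any lags, has $\mathcal R(S)\ge1/5$.*

*(b) Every one-step forecast based on $n\le2^k/10$ observations has excess error at least $1/5$ on some member of the family.*

*For $\rho>1$, all variables are bounded uniformly in $D$.*

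## 7 Conclusions and Future Developments

In a contractive system, approximate sparsity and approximate unconfoundedness follow from the dynamics. Every target has a bounded set of lagged ancestors with both properties. With additive noise, an equally accurate bounded set can be learned from logarithmically many observations.

Two questions remain open. For prediction alone, the worst-case size lies between the bounds of Theorem 4(b) and Theorem 1, and we have not closed this gap. Also, Algorithm 1 is an exhaustive search whose exponent depends on $\delta$. We do not claim that the greedy procedures of Bonetti et al. attain these bounds, and it would be useful to know for which stable systems they do.

## Appendix A: Proofs for Sections 4 and 5

### Proof of Lemma 3

Rescale so that $b=1$. Extend $F$ evenly in each coordinate to $(\mathbb R/2\mathbb Z)^N$, with the uniform probability measure. Let $Q$ average over independent shifts of the coordinates, each uniform on $[-a,a]$. Then $QF$ is even in each coordinate, and $|F-QF|\le a$ everywhere.

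*Hypercontractivity.* Put $\theta=a^3$ and $s=2/(1+\theta)$. We claim that $\|Qg\|_2\le\|g\|_s$ for all $g$. Such inequalities tensorize by Minkowski's inequality, so we may take $N=1$.

The Fourier multipliers of $Q$ are $\sin(\pi ka)/(\pi ka)$. For $k\ne0$ their modulus is at most $1-a^2$. Indeed, $\sin x/x\le1-x^2/7$ on $(0,\pi/2]$, and $|\sin x/x|\le2/\pi<3/4$ beyond. The kernel of $Q$ has $L^2$ norm $a^{-1/2}$. Hence $Q-\mathbb E$ has norm at most $1-a^2$ from $L^2$ to $L^2$, and at most $a^{-1/2}$ from $L^1$ to $L^2$. By Riesz–Thorin,
$$\|Q-\mathbb E\|_{s\to2}^2\le(1-a^2)^{2(1-\theta)}a^{-\theta}\le e^{-(7/4-1/e)a^2}\le e^{-2.1\theta}\le\frac{1-\theta}{1+\theta}=s-1 .$$
Here we used $\theta\le1/8$, $\theta\le a^2/2$ and $a\log(1/a)\le1/e$.

The inequality of Ricard and Xu (2016) states that $(\mathbb Eg)^2+(s-1)\|g-\mathbb Eg\|_s^2\le\|g\|_s^2$ for $1<s\le2$. Since
$$\|Qg\|_2^2=(\mathbb Eg)^2+\|(Q-\mathbb E)(g-\mathbb Eg)\|_2^2,$$
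the claim follows.

*The junta.* The Lipschitz condition gives $\sum_i|\partial_iF|\le1$ almost everywhere. Let $I_i=\mathbb E|\partial_iF|$, $\tau=(\eta a^2)^{1/\theta}$ and $J=\{i:I_i>\tau\}$. Then $|J|\le1/\tau$. Take $G=\mathbb E[QF\mid U_J]$. The Poincaré inequality in the coordinates outside $J$, followed by the claim, gives
$$\|QF-G\|_2^2\le\sum_{i\notin J}\|Q\partial_iF\|_2^2\le\sum_{i\notin J}\|\partial_iF\|_s^2\le\sum_{i\notin J}I_i^{1+\theta}\le\tau^\theta. \tag{7}$$
The third inequality uses $|\partial_iF|\le1$. Chebyshev's inequality now gives $\mathbb P(|QF-G|>a)\le\eta$. ∎

### Proof of Corollary 1

Center $\xi$ and put $e=m-\mathbb E[X_o\mid X_S]$. This variable is independent of $\xi$, and $\mathbb Ee^2\le\delta$. Writing $h$ for differential entropy,
$$\mathcal T(S)=h(X_o\mid X_S)-h(\xi)\le h(\xi+e)-h(\xi).$$
Let $\omega(\delta)$ be the supremum of the right side over all such $e$. As $\delta\to0$, the variable $\xi+e$ converges to $\xi$ weakly and in second moment. Relative entropy with respect to a Gaussian is weakly lower semicontinuous, so $\omega(\delta)\to0$.

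For $\xi$ uniform on a unit interval $I$, we have $\mathbb E\,\mathrm{dist}(\xi+e,I)\le\delta/2$. Comparison with the density $e^{-\mathrm{dist}(x,I)/r}/(1+2r)$ gives $h(\xi+e)\le2r+\delta/(2r)$. Take $r=\sqrt\delta/2$. ∎

### Proof of Theorem 2

(a) The equations are a contraction for $\sup_v\|X_v\|_2$, which defines the stationary and intervened solutions. Give the step from a site to a parent the weight $\rho^\ell A_{ji\ell}$. Let $g_{vw}$ be the sum, over paths from $v$ to $w$, of the product of the weights, with $g_{vv}=1$. Induction on $k$ gives $\sum_{|w|=|v|+k}g_{vw}\le\rho^k$. Iterating the Lipschitz bound shows that $X_v$ is $g_{vw}$-Lipschitz in $U_w$, and that $H_S$ is $g_{ov}$-Lipschitz in $z_v$.

Let $T$ be the smallest set containing $o$ such that $w\in T$ whenever $v\in T$, $g_{vw}\ge\tau$ and $|w|\le L$. Then $|T|\le(1+b/\tau)^L$. Put $S=T\setminus\{o\}$ and use the coupling of Lemma 2. For $v\in T$, the Efron–Stein inequality gives
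$$\|X_v-\tilde X_v\|_2^2\le2\sum_{w\notin T}g_{vw}^2\le2b\tau+2\big(b\rho^{L+1-|v|}\big)^2 .$$
By the first inequality in (5),
$$\sqrt{\mathcal C(S)}\le\sum_{v\in T}g_{ov}\|X_v-\tilde X_v\|_2\le\sqrt2\,\big(b^{3/2}\sqrt\tau+(L+1)b\rho^{L+1}\big).$$
Take $\tau=\delta/(8b^3)$ and a sufficiently large $L=O(\log(1/\delta))$.

(b) We first adapt Lemma 3, again with $b=1$. Use $QF(u)=\mathbb EF(u\cos\varphi+U'\sin\varphi)$, where $U'$ is standard Gaussian and $0<\varphi\le1$. The Gaussian Poincaré and hypercontractive inequalities give (7) with $s=1+\cos^2\varphi$, for which $\theta=2/s-1\ge\varphi^2/3$.

The function $F$ is also 1-Lipschitz for the Euclidean norm. The Maurey–Pisier rotation argument (Pisier 1986) therefore gives $\mathbb Ee^{t(F-QF)}\le e^{t^2\varphi^2/2}$ for all real $t$. Choose $\varphi^2=a^2/(2\log(4/\eta))$ and $\tau^\theta=\eta a^2/2$. The conclusion of Lemma 3 follows, now with
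$$\log|J|=O\big(a^{-2}\log^2(4/(\eta a^2))\big).$$

Solutions are unique among arrays with $X-U$ bounded, so (2), (4) and Lemma 2 still hold. Define $F_v$ by starting the recursion from zero at lag $L+1$. Then $\rho^{|v|}|X_v-F_v|\le2B\rho^L$.

Repeat the proof of Theorem 1, approximating the bounded $b$-Lipschitz function $F_v-U_v$ and adding $U_v$ back. This ensures $Z_G\le2B$. It suffices to take $L=O(\log(1/\delta))$ and $a$ a small multiple of $\sqrt\delta$. The size recursion becomes $h_{\ell+1}\le Ca^{-2}h_\ell^2$, so $\log h_{L+1}=O(2^L\log(1/\delta))=\delta^{-O(1)}$.

Finally, the argument for Corollary 1 and the Gaussian maximum entropy bound give $\mathcal T(S)\le\frac12\log(1+\delta)$. ∎

### Proof of Theorem 3

Constants $C,c$ depend only on $\delta,\rho,B$.

*Uniform convergence.* Consider every loss that any step could evaluate. For Step 2, include every possible choice of first-step predictors for the at most $K+1$ variables involved. There are at most $CD^C$ such losses. Each is a $C$-Lipschitz function, in the maximum norm, of a window of at most $C$ time steps.

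By (3), changing the entire noise vector at time $s$ changes $X^t$ by at most $\rho^{t-s}$ in the maximum norm for $t\ge s$, and not at all for $t<s$. The sum of a loss along the trajectory thus changes by at most $C$ if $1\le s\le n$, and by at most $C\rho^{1-s}$ if $s\le0$. The squares of these bounds sum to at most $Cn$.

McDiarmid's inequality and a union bound now show that all empirical averages lie within $\gamma^2$ of their expectations, except with probability $CD^Ce^{-cn}\le\eta$. We work on this event.

*Step 1.* Apply Theorem 1 with variable $j$ as the target and accuracy $\gamma^2$. Let $m_j$ be its conditional mean given the past. The interventional response is 1-Lipschitz by (4), and clipping it to $[-B,B]$ only brings it closer to $m_j$. Some candidate is therefore within $2\gamma$ of $m_j$ in $L^2$, and
$$\|\hat m_j-m_j\|_2^2\le4\gamma^2+2\gamma^2\le9\gamma^2 .$$
This proves (a).

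*Step 2.* With additive noise, let $\xi_v$ be the centered noise term at $v$. Then $\|\hat\xi_v-\xi_v\|_2\le3\gamma$. For any candidate $T$ and $G$,
$$\Big\|\max_{v\in T}|G_v(\hat\xi_T)-G_v(\xi_T)|\Big\|_2\le3\gamma b\sqrt{K+1}=3\varepsilon. \tag{8}$$
By (6) and Lemma 2, some admissible set has $\|Z_{G^*}\|_2\le\varepsilon$. Inequality (3) holds with $\xi$ in place of $u$, by the same proof. By independence of the noises, each $G_v^*$ is then a $b$-Lipschitz function of $\xi_T$. It extends to the whole cube with the same Lipschitz constant and with values in $[-B,B]$.

Some candidate therefore has expected score at most $(\varepsilon+\gamma+3\varepsilon)^2\le25\varepsilon^2$. The selected candidate has expected score at most $27\varepsilon^2\le(6\varepsilon)^2$. By (8), its functions evaluated at the true $\xi_T$ satisfy $\|Z_G\|_2\le9\varepsilon$. Lemma 2 gives $\sqrt{\mathcal C(\hat S)}\le36\varepsilon$.

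*Step 3.* As in Step 1, $\|\hat\mu-m\|_2^2\le(37\varepsilon)^2+2\varepsilon^2\le(38\varepsilon)^2$. Hence $\|\hat\mu-\mu_{\hat S}\|_2\le74\varepsilon=\sqrt\delta$. The running time follows from the number of candidates. ∎

## Appendix B: Proofs for Section 6

Each construction is feed-forward, and each variable influences the current target at exactly one lag. We call those sites *relevant*. All other sites, including the target's past, are functions of disjoint noises. They are thus independent of the relevant ones and do not enter $\mu_S$.

### Proof of Theorem 4

We use a continuous form of the tribes function of Ben-Or and Linial (1990). Let $M$ be the maximum, over disjoint blocks of $w$ independent uniform variables, of the block minimum. If the number of blocks is between $2^{w-1}$ and $2^w$, then for $0<\varepsilon\le1/4$,
$$\mathbb P(M\le\tfrac12)\ge\tfrac14,\qquad \mathbb P(M\ge\tfrac12+\varepsilon)\ge1-e^{-(1-2\varepsilon)^w/2}\ge\tfrac14e^{-4\varepsilon w}. \tag{9}$$
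The first bound also holds with fewer blocks.

(a) *The system.* Fix an integer $d\ge1$ and set
$$q=2^d,\qquad\varepsilon=\frac1{8q},\qquad\lambda=\frac\rho2,\qquad\kappa=\frac{\rho^{d+1}}4,\qquad\zeta=\frac{\lambda^2\varepsilon^2}{400}.$$
The features are the nodes of a rooted tree of depth $d$. A node at depth $k<d$ has $2^{w_k}$ blocks of $w_k=q^{k+1}$ children. Causal influence runs from the leaves towards the root.

Define *residuals* as functions of an arbitrary history $x$. At a leaf, $r_v^t=x_v^t$. At an internal node,
$$M_v^t=\max_{\text{blocks of }v}\ \min_{c\in\text{block}}r_c^{t-1},\qquad r_v^t=x_v^t-\lambda M_v^t .$$
The mechanisms are $X_v^t=U_v^t$ at leaves, $X_v^t=\lambda M_v^t+U_v^t$ at internal nodes, and
$$Y^t=\kappa\Big(\zeta\,\mathrm{clip}_{[0,1]}(r_{\rm root}^{t-1})+\max_v\big(-r_v^{\,t-1-\mathrm{depth}(v)}\big)_+\Big)+U_0^t .$$

If two histories differ by $\Delta$ in the weighted norm of (1), a residual at lag $\ell$ changes by at most $\sum_{i\ge0}\lambda^i\rho^{-\ell-i}\Delta=2\rho^{-\ell}\Delta$. The choices of $\lambda$ and $\kappa$ then give (1).

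From now on, identify each node with its relevant site. Without intervention, $r_v=U_v\ge0$, so $m=\kappa\zeta U_{\rm root}+1/2$.

*Two constraints on $S$.* Suppose that $\mathcal C(S)<\kappa^2\zeta^2/12$. The root must belong to $S$, since otherwise $\mu_S(X_S)$ is independent of $U_{\rm root}$.

Next, hold $S$ at its observed values and rerun the system with independent noise $U'$. The new residuals are $r'_v=U'_v$ for $v\notin S$, and
$$r'_v=U_v+\lambda(M_v-M'_v)$$
for internal $v\in S$. Put $V=\max_v(-r'_v)_+$. Then $\mathbb E\mu_S(X_S)-\mathbb Em\ge\kappa(\mathbb EV-\zeta/2)$. Our assumption therefore forces $\mathbb EV<\zeta$.

*Growth of $S$.* We show by induction that $S$ contains at least $2^{q^k-1}$ nodes at depth $k$. This holds for $k=0$. Assume it for some $k<d$.

Suppose that every depth-$k$ node $v\in S$ has at least half of its blocks disjoint from $S$. Let $E_v$ be the event that

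- $U_v\le\lambda\varepsilon/2$,
- $M_v\le1/2$, and
- some block of $v$ disjoint from $S$ has all its new noises at least $1/2+\varepsilon$.

On $E_v$ we have $M'_v\ge1/2+\varepsilon$, and so $V\ge\lambda\varepsilon/2$. The three conditions are independent, and $4\varepsilon w_k=q^k/2$. By (9),
$$\mathbb P(E_v)\ge\frac{\lambda\varepsilon}{32}\,e^{-q^k/2}.$$
The events $E_v$ at depth $k$ use disjoint noises, and there are at least $2^{q^k-1}\ge e^{q^k/2-1}$ of them. Their union has probability at least $1-e^{-\lambda\varepsilon/(32e)}\ge\lambda\varepsilon/200$. This gives $\mathbb EV\ge\zeta$, a contradiction.

So more than half of the blocks of some depth-$k$ node meet $S$. Hence $S$ has at least $2^{q^{k+1}-1}$ nodes at depth $k+1$, completing the induction.

We have shown that $|S|\ge2^{2^{d^2}-1}$ whenever $\mathcal C(S)<\kappa^2\zeta^2/12=c_0\rho^{2d+6}16^{-d}$, where $c_0$ is an absolute constant. The largest $d$ for which this threshold exceeds $\delta$ is $\Theta_\rho(\log(1/\delta))$.

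(b) Take independent uniform features and $Y^t=\rho M^{t-1}+U_0^t$, with $2^w$ blocks. Let $|S|\le2^{w-1}$, and condition on all blocks that meet $S$. With probability at least $1/4$, all their minima are at most $1/2$. On that event, (9) with $\varepsilon=1/(4w)$ shows that the conditional variance of $M$ is at least $c/w^2$. Thus $\mathcal R(S)\ge c'\rho^2/w^2$. Choose $w$ to be a small multiple of $\rho/\sqrt\delta$. ∎

### Proof of Theorem 5

We pass a signal through $L$ relays that hide it from every small set. Here clipping is to $[-1/4,1/4]$.

A source variable $Z$ is pure noise, and $\sigma_0=\mathrm{clip}(Z/4)$. Relay $i\in\{1,\dots,L\}$ has $16^w$ *cells*. Each cell has $w$ private pure-noise inputs, and its *gate* $\Gamma$ is their minimum minus $1/2$. Its mechanism is
$$\rho\min(\sigma_{i-1},\Gamma)+U,$$
with both arguments evaluated one step earlier. Define $\sigma_i$ by taking the maximum of the cells of relay $i$, subtracting one, and clipping. The $\sigma_i$ are computed inside the mechanisms and are not variables. The target is $\rho\sigma_L+U$, again with a delay of one step.

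This system is $\rho$-stable with $p=1$ and $D=L(w+1)16^w+1$. The relevant source site, which we also call $Z$, has lag $L+1$.

*The signal passes.* A cell has $\Gamma\ge1/4$ and $U\ge1-2^{-w}$ with probability $8^{-w}$. Every relay contains such a cell, except with probability $Le^{-2^w}$. In that case $|\sigma_i-\rho\sigma_{i-1}|\le2^{-w}$ for all $i$. Therefore, as $w\to\infty$,
$$\|m-m^*\|_2\to0,\qquad m^*=\tfrac12+\rho^{L+1}Z/4 .$$
Since $Z$ has no parents, conditioning on it agrees with intervening on it. Its causal loss thus tends to zero.

*The signal is hidden.* A cell has $\Gamma\le-1/4$, and hence equals $\rho\Gamma+U$, except with probability $(3/4)^w$. Let $S$ have lags at most $L$ and size at most $(5/4)^w$. Except with probability $(15/16)^w$, the vector $X_S$ equals a vector independent of $Z$. Since $m$ is bounded,
$$\mathcal R(S)\ge\mathrm{Var}(m^*)-o(1)=\rho^{2L+2}/192-o(1),$$
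uniformly in $S$. Finally, $D^{1/20}\le(5/4)^w$ for large $w$. ∎

### Proof of Theorem 6

As Austin (2016) observes, the junta property fails for variables with disconnected support. Without contraction, the dynamics can nearly produce such variables. We build $k$ independent chains with symmetric outputs $\sigma^{(1)},\dots,\sigma^{(k)}$, all of which lie in $\{\pm1/2\}$ with probability at least $9/10$. Here clipping is to $[-1/2,1/2]$.

*The case $\rho=1$.* A chain has $R$ variables. Each adds a centered uniform noise to the previous value of its predecessor, starting from zero. The output is the last variable, clipped. It lies strictly inside the interval with probability $O(R^{-1/2})$. So $R=O(k^2)$ suffices, and the chains use $O(k^3)$ variables.

*The case $\rho>1$.* A chain starts from a centered uniform variable $\sigma_0$ and has $R$ stages of $N$ cells. Each cell of stage $i$ equals $\rho\sigma_{i-1}+U-1/2$, and $\sigma_i$ is the clipped average of these cells. Thus $\sigma_i=\mathrm{clip}(\rho\sigma_{i-1}+e_i)$, where $e_i$ is an average of $N$ centered uniforms.

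By Hoeffding's inequality, all $|e_i|\le(\rho-1)/2$, except with probability $2Re^{-N(\rho-1)^2/2}$. In that case the values $\pm1/2$ are absorbing. If neither is reached, $\sigma_R$ equals $\rho^R\sigma_0$ plus a function of the $e_i$. Given the $e_i$, this confines $\sigma_0$ to an interval of length $\rho^{-R}$. So $N,R=O_\rho(\log k)$ suffice, and the chains use $O_\rho(k\log^2k)$ bounded variables.

*The target.* Pad with independent features to reach $D$. For $\chi:\{\pm1\}^k\to\{\pm1\}$, let
$$Y=\chi(\operatorname{sign}\sigma)\min_j|\sigma^{(j)}|+U,$$
where $\sigma$ is the vector of outputs one step earlier. The first term is 1-Lipschitz within each orthant. If coordinate $j$ changes sign between $\sigma$ and $\tilde\sigma$, the term changes by at most $|\sigma^{(j)}|+|\tilde\sigma^{(j)}|=|\sigma^{(j)}-\tilde\sigma^{(j)}|$. Hence (1) holds.

For (a), let $\chi$ be parity. A set of fewer than $k$ sites misses an entire chain. By symmetry of that chain, $\mathbb E[m\mid X_S]=1/2$. Therefore $\mathcal R(S)\ge\frac14\cdot\frac9{10}>\frac15$.

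For (b), draw $\chi$ uniformly at random. The sign patterns at different times are independent and uniform, and $n$ observations reveal $\chi$ at no more than $n$ patterns. With probability at least $9/10-n2^{-k}\ge4/5$, the next pattern is new and all outputs lie in $\{\pm1/2\}$. Given the data and this event, the next conditional mean is equally likely to be $0$ or $1$. The excess error averaged over $\chi$ is therefore at least $\frac14\cdot\frac45=\frac15$, so it is at least $1/5$ for some $\chi$. ∎
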